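\documentclass[11pt]{amsart}
\usepackage[cm]{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\langle #1 \rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Stochastic neighborhood embedding \\ and the critical dimension for blow-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The t-SNE algorithm represents $n$ data points in $\R^s$ by gradient descent on a relative entropy. Weinkove found symmetric examples, with three and four points, in which the gradient flow escapes to infinity at the rate $t^{1/4}$. We show that this blow-up is one side of a phase transition in the target dimension $s$.

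For a uniformly random choice of similarities the transition is sharp and occurs at $s=\frac12\sqrt n$. Below it every solution converges. Above it the entropy has no local minimum and almost every solution grows like $t^{1/4}$. For $s$ of order $\sqrt n$ we compute the size of the limit and show that almost every solution is asymptotically optimal. Blow-up is also generic for every connected $k$-nearest neighbor graph once $s \ge 140k$. In contrast, for $s \le 3$ and samples from a manifold, a minimizer exists at every sufficiently large fixed perplexity.
\end{abstract}

\maketitle

\section{Introduction}

The method of \emph{t-distributed stochastic neighborhood embedding} (t-SNE) is due to van der Maaten and Hinton \cite{vH}, building on the SNE of Hinton and Roweis \cite{HR}. It represents a data set by points of $\R^s$, which are moved so as to decrease a cost. This cost stays bounded when a configuration of distinct points is dilated. So the descent need not settle down, and a minimizer need not exist. Weinkove \cite{W} showed by example that the points can run off to infinity. The purpose of this paper is to find out when this happens for large data sets. We recall the algorithm and its gradient flow, and then state our results.

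\subsection{The t-SNE algorithm}
The input is a symmetric probability distribution $P=(p_{ij})$ on the ordered pairs $i\neq j$ from $\{1,\dots,n\}$. The pairs with $p_{ij}>0$ are the edges of a graph $\Gamma$, which we always assume to be connected. For $Y=(y_1,\dots,y_n)$ with $y_i\in\R^s$, the cost is the relative entropy
\begin{equation} \label{C}
\cC(Y)=\sum_{i\neq j}p_{ij}\log\frac{p_{ij}}{q_{ij}},\qquad q_{ij}=\frac{(1+|y_i-y_j|^2)^{-1}}{\sum_{k\neq \ell}(1+|y_k-y_\ell|^2)^{-1}}.
\end{equation}
Given data $x_1,\dots,x_n\in\R^d$, the original choice of $P$ is
\begin{equation} \label{perp}
p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad p_{j|i}=\frac{\exp(-|x_i-x_j|^2/2\sigma_i^2)}{\sum_{\ell\,|\,\ell\neq i}\exp(-|x_i-x_\ell|^2/2\sigma_i^2)}.
\end{equation}
Here $\sigma_i$ is chosen so that $p_{\cdot|i}$ has entropy $\log K$, for a given integer $K$ called the \emph{perplexity}.\footnote{If $K$ or more points are tied as nearest neighbors of $x_i$, let $p_{\cdot|i}$ be uniform on $K$ of them.} Large-scale implementations restrict $p_{\cdot|i}$ to the $k=3K$ nearest neighbors of $x_i$ \cite{vM}. For visualization $s$ is $2$ or $3$, but closely related costs are also trained with $s=128$ \cite{BBK}.

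There are now rigorous results on the recovery of clusters \cite{AHK, CM, LS}, on large data limits \cite{AF, CHMP, MP}, on symmetric critical points \cite{HM}, and on the collapse of minimizers when $P$ is nearly uniform \cite{LM}. Steinerberger and Zhang \cite{SZ} proposed random $P$ as a model of a single homogeneous cluster. In these works the target dimension is fixed.

\subsection{The gradient flow of relative entropy}
We study the flow $\dot Y=-\nabla\cC(Y)$, that is,
\begin{equation} \label{flow}
\frac{dy_i}{dt}=-4\sum_{j\,|\,j\neq i}(p_{ij}-q_{ij})\frac{y_i-y_j}{1+|y_i-y_j|^2}.
\end{equation}
It preserves the center of mass, which we place at the origin.

Jeong and Wu \cite{JW} proved that solutions are bounded and a minimizer exists when $s=2$, the data are sampled from a manifold, and $K$ is proportional to $n$. For arbitrary positive $P$, Weinkove \cite{W} proved that $\diam Y(t)\le Ct^{1/4}$ for $t \ge 1$. He showed that this rate is attained by certain symmetric solutions with $n=3$ and $n=4$. He asked how the long-time behavior relates to the minima of $\cC$, how it depends on the initial data, and whether there is any $P$ for which generic solutions diverge. We take up these questions in the following form.

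\medskip
\noindent
{\bf Problem.} \ Does the flow converge or blow up when $P$ is typical, or when $P$ is built from a data set? In either case, how close does it come to minimizing $\cC$?

\subsection{Results}
Say that a solution \emph{expands} if $t^{-1/4}Y(t)$ converges to $n$ distinct points as $t\to\infty$. ``Almost every solution'' refers to Lebesgue measure on the initial data. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

We begin with typical $P$. Fix a law on $[0,\infty)$ with mean $1$, variance $\nu^2>0$ and all moments finite. Draw $a_{ij}=a_{ji}$ independently from this law for $i<j$, and put
\begin{equation} \label{random}
p_{ij}=\frac{a_{ij}}{\sum_{k\neq \ell}a_{k\ell}},\qquad s_*=\frac{\sqrt n}{2\nu}.
\end{equation}
For the exponential law, $P$ is uniformly distributed among all symmetric probability distributions and $s_*=\frac12\sqrt n$. A Bernoulli law gives the Erd\H{o}s-R\'enyi graph $G(n,\rho)$ considered in \cite{SZ}, with $s_*=\frac12\sqrt{n\rho/(1-\rho)}$.

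\begin{theorem} \label{thmsharp}
Fix $\delta>0$ and let $P$ be given by \eqref{random}. With high probability the following hold.
\begin{enumerate}
\item[(i)] If $s\le(1-\delta)s_*$, then $\cC$ attains its infimum and every solution converges.
\item[(ii)] If $s\ge(1+\delta)s_*$, then $\cC$ has no local minimum and almost every solution expands.
\end{enumerate}
\end{theorem}

On the scale of the transition, the size and the cost of the limit do not depend on the initial data, to leading order. We measure cost from the value $\cC(0)$ of the configuration in which all points coincide.

\begin{theorem} \label{thmlimit}
Let $P$ be given by \eqref{random} and let $s/s_*\to\alpha\in(0,\infty)$. With high probability, almost every solution has the following properties, where $o(1)\to0$ as $n\to\infty$ uniformly in the initial data.
\begin{enumerate}
\item[(i)] If $\alpha<1$, then $\displaystyle\lim_{t\to\infty}|y_i(t)|^2=\frac{\alpha}{2(1-\alpha)}+o(1)$ for all but $o(n)$ indices $i$.
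\item[(ii)] If $\alpha>1$, then $\displaystyle\lim_{t\to\infty}\frac{|y_i(t)|^4}{t}=\frac{4(\alpha-1)+o(1)}{ns}$ for all but $o(n)$ indices $i$.
\item[(iii)] Both $\cC(0)-\lim_{t\to\infty}\cC(Y(t))$ and $\cC(0)-\inf\cC$ are equal to $(\Phi(\alpha)+o(1))/s_*$, where $\Phi(\alpha)=\alpha/2$ for $\alpha\le1$ and $\Phi(\alpha)=1-1/(2\alpha)$ for $\alpha\ge1$.
\end{enumerate}
\end{theorem}

For sparse $P$ no randomness is needed, and blow-up sets in at a dimension independent of $n$.

\begin{theorem} \label{thmsparse}
Let $n>s+1$, and let $\Delta$ be the maximum degree of $\Gamma$. Assume one of the following.
\begin{enumerate}
\item[(a)] The edges of $\Gamma$ can be oriented so that at most $k$ leave each vertex, and $s\ge140k$.
\item[(b)] $s>6\Delta+4$.
\item[(c)] $\Gamma$ has no cycle of length $3$ or $4$, and $s\ge300\sqrt\Delta$.
\end{enumerate}
Then $\cC$ has no local minimum and almost every solution expands.
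\end{theorem}

Case (a) covers every data set whose $k$-nearest neighbor graph is connected, with any positive weights on its edges. The constants are not optimized, but the linear dependence in (a) and (b) cannot be improved (Example \ref{excliques}).

Finally we turn to the dimensions used for visualization. Let $\mu$ be a probability measure on $\R^d$ whose support has diameter $1$, and suppose that for some positive constants $m$, $c$ and $C$,
\begin{equation} \label{ahlfors}
cr^m\le\mu(B(x,r))\le Cr^m\qquad\textrm{for } x\in\operatorname{supp}\mu,\ 0<r\le1.
\end{equation}
After scaling, this holds for any positive continuous density on a compact $m$-dimensional submanifold.

\begin{theorem} \label{thmdata}
There are constants $K_0$ and $C_0$, depending only on $\mu$, with the following property. Let $s\le3$, let $x_1,\dots,x_n$ be independent samples from $\mu$, and define $P$ by \eqref{perp} with $K_0\le K\le n-2$. Then with high probability:
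\begin{enumerate}
\item[(i)] $\cC$ attains its infimum, which is at most $C_0$. Every solution along which $\cC$ falls below $\frac17\log K$ converges.
\item[(ii)] If $s\le2$ and $K\ge C_0\log n\log\log n$, then every solution converges.
\end{enumerate}
\end{theorem}

Thus the perplexity of order $n$ in \cite{JW} can be lowered to a constant for the existence of a minimizer, and to nearly $\log n$ for the boundedness of all solutions.

\subsection{Low versus high dimensions}
The value of $s_*$ has a simple explanation. For random $P$, the points settle near a sphere of some radius $r$. Then $\tau=2r^2/(1+2r^2)$ is the share of a typical $1+|y_i-y_j|^2$ that comes from the distance. Aligning the points with the top eigenvectors of the noise lowers the cost by $\tau/s_*$. The failure of $n$ points in $\R^s$ to be equidistant raises it by $\tau^2/(2s)$. The best choice is $\tau=s/s_*$, so the radius becomes infinite at $s=s_*$. There is no such transition for SNE, whose solutions are bounded whenever $P$ is positive and $s<n-1$ \cite{W}.

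The proofs draw on several earlier ideas. The formula for $\frac{d}{dt}\sum|y_i|^2$ and the comparability of distances at infinity come from \cite{JW, W}. The obstruction to equidistance was used for SNE in \cite{W}, and we quantify it by a variant of the Welch bound \cite{We}. Testing a second variation against random directions is modeled on the analysis of low-rank semidefinite programs by Mei, Misiakiewicz, Montanari and Oliveira \cite{MMMO}. The constant $2\nu$ is the value of the semidefinite program of a Wigner matrix, as in Montanari and Sen \cite{MS}.

\medskip

The paper is organized as follows. In Section \ref{sectionflow} we extend the cost to configurations at infinity and reduce the dynamics to two static criteria. Section \ref{sectionproofs} contains the proofs of the four theorems. Section \ref{sectionexample} gives an example, and Section \ref{sectionquestions} lists some open questions.

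\section{The gradient flow near infinity} \label{sectionflow}

Write $z_{ij}=z_i-z_j$. A \emph{configuration} is a pair $(z,\ve)\in(\R^s)^n\times[0,\infty)$ such that $u_{ij}:=\ve+|z_{ij}|^2$ is positive for all $i\neq j$. Define
$$Z=\sum_{i\neq j}\frac1{u_{ij}},\qquad q_{ij}=\frac1{Zu_{ij}},\qquad \cF=\sum_{i\neq j}p_{ij}\log\frac{p_{ij}}{q_{ij}},\qquad D=\sum_{i\neq j}(p_{ij}-q_{ij})q_{ij}.$$
The last three are unchanged by translations and by the scaling $(z,\ve)\mapsto(\lambda z,\lambda^2\ve)$. We identify $Y$ with $(Y,1)$, so that $\cC=\cF$. A configuration with $\ve=0$ is said to be \emph{at infinity}.

Direct differentiation and scale invariance give
\begin{equation} \label{euler}
\partial_\ve\cF=ZD,\qquad z\cdot\nabla_z\cF=-2\ve ZD.
\end{equation}
In particular, $S=\sum_i|y_i|^2$ satisfies $\dot S=4ZD$ along the flow. For $v\in(\R^s)^n$ we have
\begin{equation} \label{first}
v\cdot\nabla_z\cF=2\sum_{i\neq j}(p_{ij}-q_{ij})\frac{z_{ij}\cdot v_{ij}}{u_{ij}}
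\end{equation}
and $\nabla_z^2\cF(v,v)=2\cH(v)-(v\cdot\nabla_z\log Z)^2$, where
\begin{equation} \label{second}
\cH(v)=\sum_{i\neq j}(p_{ij}-q_{ij})\frac{|v_{ij}|^2}{u_{ij}}+2\sum_{i\neq j}(2q_{ij}-p_{ij})\frac{(z_{ij}\cdot v_{ij})^2}{u_{ij}^2}.
\end{equation}
Call a configuration \emph{stable} if $\nabla_z\cF=0$, $D\ge0$ and $\cH\ge0$. By \eqref{euler}, every local minimum of $\cC$ is stable and has $D=0$.

Our criterion for convergence is the following.

\begin{proposition} \label{propconv}
If a solution does not converge, then $S\to\infty$ and there is a configuration at infinity with $D\ge0$ and $\cF=\lim_{t\to\infty}\cC(Y(t))$. If $\cC$ does not attain its infimum, there is a configuration at infinity with $D\ge0$ and $\cF=\inf\cC$.
\end{proposition}

\begin{proof}
As in \cite[Proposition 3.1]{W}, an upper bound on $\cF$ gives $q_{ij}\ge c>0$ on the edges of $\Gamma$. Hence $u_{ij}\le c^{-1}\min u$ on edges. Since $\Gamma$ is connected and $\sqrt u$ satisfies the triangle inequality, $\max u\le n^2c^{-1}\min u$. So along any sequence of centered $Y$ with bounded cost and $S\to\infty$, the rescalings $(Y/\sqrt S,1/S)$ subconverge to a configuration $(\omega,0)$ with distinct points.

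By \L{}ojasiewicz's theorem \cite{Lo}, a gradient trajectory of an analytic function converges if it has an accumulation point. Otherwise $S\to\infty$, and we take the limit along times at which $\dot S\ge0$. For the second claim, take the limit along a minimizing sequence. Then $\cF(\omega,\ve)\ge\inf\cC=\cF(\omega,0)$ for all $\ve>0$, so $D\ge0$ by \eqref{euler}.
\end{proof}

For the exact growth rate we use the gradient conjecture at infinity, in the following form. \emph{If a $C^2$ function on Euclidean space is definable in a polynomially bounded o-minimal structure, and a gradient trajectory $Y(t)$ tends to infinity, then $Y(t)/|Y(t)|$ converges.} This was proved by Grandjean \cite{G} for semialgebraic functions, following \cite{KMP}, and by Do, Jentzen and Kuckuck \cite{DJK} for definable ones. It applies to $e^{\cC}$, which has the same trajectories as $\cC$ and is built from rational functions and real powers \cite{Mi}. So every solution has a \emph{limit configuration}. It is either $(\lim Y,1)$ or $(\lim Y/\sqrt S,0)$.

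\begin{proposition} \label{propdiv}
The limit configuration of almost every solution is stable. If the limit configuration $(z,\ve)$ of a solution has $D>0$, then the solution expands and
\begin{equation} \label{rate}
\lim_{t\to\infty}S^2/t=8ZD\sum_i|z_i|^2.
\end{equation}
Consequently, if no stable configuration has $D=0$, then $\cC$ has no local minimum and almost every solution expands.
\end{proposition}

\begin{proof}
For a smooth vector field, the orbits which converge to a zero having an eigenvalue of positive real part form a null set. This follows from the center-stable manifold theorem \cite{Sh} and a countable covering, as in \cite{PP}. Together with \eqref{euler}, it proves the first claim for convergent solutions.

For the others, put $\omega=Y/\sqrt S$ and $\ve=1/S$, and change time by $dt'=\ve\,dt$. The flow becomes
$$\frac{d\omega}{dt'}=-\nabla_\omega\cF(\omega,\ve),\qquad\frac{d\ve}{dt'}=-4\ve^2\partial_\ve\cF(\omega,\ve),$$
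where $\nabla_\omega$ is the gradient on the unit sphere of centered configurations. This field extends smoothly across the invariant set $\{\ve=0\}$ wherever the points are distinct. Hence the limit $(\omega_\infty,0)$ is reached in infinite time and is a zero of the field. It has $D\ge0$ since $S\to\infty$.

The linearization there is block triangular, with $-\nabla^2_\omega\cF$ as a diagonal block. So $\nabla_\omega^2\cF\ge0$ at the limit, outside a null set of initial data. Since $\cF(\cdot,0)$ is invariant under translations and dilations, we get $\nabla_z\cF=0$ and $2\cH\ge\nabla_z^2\cF\ge0$.

If the limit has $D>0$, it is at infinity by \eqref{euler}. Then \eqref{rate} follows from $\frac{d}{dt}S^2=8SZD$, because $SZ$ and $D$ are scale invariant.
\end{proof}

\begin{remark}
The results of \cite{G, DJK} are needed only to describe the asymptotics of divergent solutions. The absence of local minima, and the fact that $\diam Y(t)\to\infty$ for almost every solution, do not depend on them.
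\end{remark}

We will test $\cH$ on random vectors of the following kind. Let $G$ be a positive semidefinite $n\times n$ matrix with constant diagonal $G_0$. Let $\Pi_1,\dots,\Pi_n$ be orthogonal projections of $\R^s$ of rank $s-m$, and note that
$$T_{ij}:=\tr(\Pi_i\Pi_j)\in[s-2m,\,s-m].$$
Take centered jointly Gaussian vectors $\gamma_i\in\R^s$ with $\E\,\gamma_i\gamma_j^{\top}=G_{ij}\,\mathrm{Id}$, and put $v_i=\Pi_i\gamma_i$. Then
\begin{equation} \label{test}
\begin{split}
\E|v_{ij}|^2={}&2G_0(s-m)-2G_{ij}T_{ij},\\
\E(z_{ij}\cdot v_{ij})^2={}&G_0\big(|\Pi_iz_{ij}|^2+|\Pi_jz_{ij}|^2\big)-2G_{ij}\,\Pi_iz_{ij}\cdot\Pi_jz_{ij}.
\end{split}
\end{equation}
When $D=0$, the large constant in the first line drops out of $\E\cH(v)$.

\section{Proofs of the main results} \label{sectionproofs}

\subsection{Random similarities}
Let $N=n(n-1)$. For an array $f$, write $\av f=N^{-1}\sum_{i\neq j}f_{ij}$ and $\|f\|^2=\av{f^2}$. Products inside $\av{\cdot}$ are entrywise. In this subsection, constants and $o(1)$ terms are uniform over configurations and over $s$.

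Put $\xi_{ij}=a_{ij}-1$, and let $W$ be the matrix with entries $\xi_{ij}/(\nu\sqrt n)$ and zero diagonal. With high probability $\Gamma$ is connected and
\begin{equation} \label{basic}
|\av\xi|\le n^{-1/2},\quad\|\xi\|\le C,\quad\max|\xi_{ij}|\le n^{1/20},\quad\max_i\Big|\sum_{j\,|\,j \neq i}\xi_{ij}\Big|=o(n),\quad\|W\|_{\rm op}=2+o(1).
\end{equation}
The last assertion is the Bai-Yin theorem \cite{BY}, and the others follow from Markov's inequality. Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$. The local semicircle law (see \cite{BK}) and Cauchy's formula give, for each fixed polynomial $f$ and with high probability,
\begin{equation} \label{local}
\max_{i,j}\Big|f(W)_{ij}-\delta_{ij}\int f\,d\mu_{\rm sc}\Big|\le n^{-2/5}.
\end{equation}

We scale each configuration so that $\av{1/u}=1$, and we set
$$h_{ij}=\frac1{u_{ij}}-1=Nq_{ij}-1,\qquad\tau=1-\ve\in[0,1].$$
Then $\av h=0$, and
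\begin{equation} \label{ND}
ND=\frac{\av{\xi h}}{\av a}-\|h\|^2.
\end{equation}
Each of the next four lemmas holds with high probability, simultaneously for all the configurations concerned, in all dimensions. The first says that the noise correlates only with the linear part of a function of $h$.

\begin{lemma} \label{lemnoise}
Let $\psi:(-1,\infty)\to\R$ be Lipschitz and $C^2$ near $0$, with $\psi(0)=\psi'(0)=0$. Then
$$|\av{\xi\psi(h)}|\le o(1)\big(n^{-1/2}+\|h\|^2\big).$$
\end{lemma}

\begin{proof}
Let $\theta=1/\log n$. Write $\psi=\psi_1+\psi_2$, where $\psi_1$ is continuous, equals $\psi$ on $[-\theta,\theta]$, and is constant on either side of this interval.

Consider the matrix $g_{ij}=e^{1-\ve-|z_{ij}|^2}-1$, including its diagonal. It is a positive semidefinite matrix of trace at most $en$ minus the all-ones matrix, so its trace norm is at most $4n$. Off the diagonal $g=e^{h/(1+h)}-1$. Hence $\psi_1(h)$ is a $C\theta$-Lipschitz function of $g$ which vanishes at $0$. Let $\xi'$ be $\xi$ multiplied by independent random signs, one for each unordered pair. By symmetrization, and the contraction principle \cite[Theorem 4.12]{LT} applied conditionally on $\xi$,
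$$\E\sup|\av{\xi\psi_1(h)}|\le C\theta\,\E\sup|\av{\xi'g}|\le\frac{C\theta}n\,\E\|\xi'\|_{\rm op}\le\frac{C\theta}{\sqrt n}.$$
The suprema are over all configurations, and the bound $\E\|\xi'\|_{\rm op}\le C\sqrt n$ is from \cite{La}. By Markov's inequality, $\psi_1$ contributes $o(n^{-1/2})$.

For $\psi_2$ we use a net. Let $\eta=n^{-1/10}$. We claim that there is a deterministic family $\mathcal N$ of symmetric arrays, with $\log|\mathcal N|\le Cn^{6/5}\log^2n$, such that for every $h$ some $h'\in\mathcal N$ satisfies
\begin{equation} \label{net}
|h'_{ij}-h_{ij}|\le\eta(1+|h_{ij}|)\qquad\textrm{for all } i\neq j.
\end{equation}
The $u_{ij}$ are squared Euclidean distances, as one sees by adding a regular simplex in new coordinates. Since the Gaussian kernel is positive definite, so are the numbers $\tilde u_{ij}=n^2(1-e^{-u_{ij}/n^2})$. We have $0\le1/\tilde u-1/u\le n^{-2}$ and $u\ge1/N$, so $\tilde u_{ij}\in[n^{-2}/2,n^2]$. By the Johnson-Lindenstrauss lemma \cite{JL}, these squared distances are realized up to factors $1\pm\eta/10$ in dimension $C\eta^{-2}\log n$. Put one point at the origin and round all coordinates to multiples of $n^{-4}$. If $u'$ denotes the resulting squared distances, then $h'=1/u'-1$ satisfies \eqref{net}. Each coordinate takes at most $Cn^5$ values, and the claim follows.

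The function $\psi_2$ is $C$-Lipschitz and vanishes on $[-\theta,\theta]$. By \eqref{net}, $\psi_2(h)=\psi_2(h')=0$ at entries where $|h|\le\theta/2$. At the other entries $1+|h|\le C|h|/\theta$. Hence, entrywise,
$$|\psi_2(h)-\psi_2(h')|\le C\eta\theta^{-2}h^2,\qquad|\psi_2(h')|\le C|h|.$$
Since $\max|\xi|\le n^{1/20}$, replacing $h$ by $h'$ changes $\av{\xi\psi_2(h)}$ by $o(\|h\|^2)$.

Finally, truncate $\xi$ at $n^{1/20}$, which moves its mean by $O(n^{-2})$. For a fixed symmetric array $f$, Hoeffding's inequality gives $|\av{\xi f}|\le n^{-1/3}\|f\|$ outside an event of probability $2\exp(-cn^{37/30})$. A union bound over $\mathcal N$ yields
$$|\av{\xi\psi_2(h')}|\le Cn^{-1/3}\|h\|\le Cn^{-1/12}\big(n^{-1/2}+\|h\|^2\big).\qedhere$$
\end{proof}

\begin{lemma} \label{lemupper}
If $D\ge0$, then $\|h\|^2\le Cn^{-1/2}$ and $\av{\xi h}\le(\tau+o(1))/s_*$.
\end{lemma}

\begin{proof}
Fix $\kappa \in (0,1]$ and now let $g_{ij}=e^{\kappa(1-\ve-|z_{ij}|^2)}-1$. This matrix has at most one negative eigenvalue, and its diagonal is the constant $e^{\kappa\tau}-1\ge0$. So the modulus of that eigenvalue is at most the Frobenius norm of the off-diagonal part, which is at most $C_\kappa n\|h\|$. The trace norm of $g$ is therefore at most $n(e^{\kappa\tau}-1+C_\kappa\|h\|)$, and \eqref{basic} gives
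$$\av{\xi g}\le\frac{1+o(1)}{s_*}\big(e^{\kappa\tau}-1+C_\kappa\|h\|\big).$$
Apply Lemma \ref{lemnoise} to $\psi(h)=h-g/\kappa=h-\kappa^{-1}(e^{\kappa h/(1+h)}-1)$. We obtain
$$\av{\xi h}\le\frac{e^{\kappa\tau}-1}{\kappa s_*}+o(1)\big(n^{-1/2}+\|h\|^2\big).$$
If $D\ge0$, the left side is at least $\av a\|h\|^2$ by \eqref{ND}. This bounds $\|h\|$. Letting $\kappa\to0$ slowly with $n$ gives the second claim.
\end{proof}

Next we bound $\|h\|$ from below in terms of the dimension.

\begin{lemma} \label{lemlower}
Suppose $D\ge0$. There is a set $I$ containing all but $Cn^{3/4}$ indices such that, after a translation,
\begin{equation} \label{sphere}
2|z_i|^2=\tau+o(1),\qquad 2z_i\cdot z_j=\frac{h_{ij}}{1+h_{ij}}+o(1)\qquad\textrm{for distinct } i,j\in I.
\end{equation}
Moreover,
\begin{equation} \label{welch}
\|h\|^2\ge\frac{\tau^2-o(1)}s-\frac Cn+\mathcal E,\qquad\textrm{where }\ \mathcal E:=\Big\langle\frac{h^4}{(1+|h|)^2}\Big\rangle.
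\end{equation}
\end{lemma}

\begin{proof}
Let $I$ be the set of $i$ with $\sum_{j \, | \, j \neq i}h_{ij}^2\le n^{3/4}$. Lemma \ref{lemupper} bounds the size of its complement. For $i\in I$, at most $4n^{3/4}$ indices $\ell$ have $u_{i\ell}>2$. So for $i,j\in I$ some $\ell$ has $u_{i\ell},u_{j\ell}\le2$, and therefore $u_{ij}\le8$.

Define a matrix on $I\times I$ by $M_{ij}=\tau-|z_{ij}|^2$. Off the diagonal $M=1-u=h/(1+h)$, so $|M|\le8|h|$. By Cauchy-Schwarz, its row means $m_i$ are $O(n^{-1/8})$. Let $\bar m$ be their mean, and translate so that $\sum_{i\in I}z_i=0$. Then
$$M=A+B,\qquad A_{ij}=2z_i\cdot z_j,\qquad B_{ij}=m_i+m_j-\bar m=o(1),$$
which proves \eqref{sphere}.

The matrices $A$ and $B$ are orthogonal, and $A$ has rank at most $s$. Hence
$$\sum M_{ij}^2\ge\sum A_{ij}^2\ge\frac{(\tr A)^2}s\ge\frac{(\tau^2-o(1))n^2}s.$$
By the Schur product theorem $\sum A_{ij}^3\ge0$, and so $\sum M_{ij}^3\ge-3\max|B_{ij}|\sum M_{ij}^2$. Off the diagonal we have, entrywise,
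$$h^2=M^2+2M^3+h^2M^2(3-2M)\ge M^2+2M^3+\frac{h^4}{(1+|h|)^2}.$$
Sum this over pairs in $I$, and use $h^2\ge h^4/(1+|h|)^2$ for the remaining pairs. The diagonal contributes at most $3n$ to $\sum(M_{ij}^2+2M_{ij}^3)$, and \eqref{welch} follows.
\end{proof}

The last lemma estimates the second variation.

\begin{lemma} \label{lemstable}
Every stable configuration satisfies $sND\ge(1-o(1))\,s/s_*-\tau-o(1)$.
\end{lemma}

\begin{proof}
Let $f(x)=(x+2)^{2\ell}$. Raise the diagonal entries of $f(W)$ to their maximum, and then divide by this maximum. The result is a positive semidefinite matrix $G$ with unit diagonal. By \eqref{local}, $|G_{ij}|\le n^{-1/3}$ for $i\neq j$, and
$$\av{\xi G}=\frac\nu{\sqrt n}\left(\frac{\int xf\,d\mu_{\rm sc}}{\int f\,d\mu_{\rm sc}}+o(1)\right).$$
The ratio of integrals tends to $2$ as $\ell\to\infty$. Letting $\ell$ grow slowly with $n$, we get $\av{\xi G}=(1+o(1))/s_*$.

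Translate as in Lemma \ref{lemlower}. Choose unit vectors $e_i$ with $z_i\in\R e_i$, and let $\Pi_i$ project onto $e_i^\perp$. With $v$ as in \eqref{test}, put
$$w=(Np-1-h)(1+h),\qquad\zeta_{ij}=u_{ij}^{-1}\,\E(z_{ij}\cdot v_{ij})^2\in[0,4].$$
Then $\av w=ND$, and \eqref{second} gives
\begin{equation} \label{EH}
0\le\tfrac12\E\cH(v)=(s-1)ND-\av{wGT}+\av{((1+h)^2-w)\zeta}.
\end{equation}
By Lemma \ref{lemupper} and \eqref{basic}, $\av{|w-\xi|}=O(n^{-1/4})$. So $\av{wG}=\av{\xi G}+O(n^{-7/12})$. Since $T_{ij}=s+O(1)$,
$$\av{wGT}=(1+o(1))\,s/s_*+o(1).$$

All but $o(N)$ pairs have $i,j\in I$ and $|h_{ij}|\le n^{-1/8}$. For these pairs \eqref{sphere} gives $z_i\cdot z_j=o(1)$, and hence
$$(e_i\cdot z_j)^2\le|e_i\cdot z_j|\,|z_j|\le|z_i\cdot z_j|+o(1)=o(1).$$
Thus $|\Pi_iz_{ij}|^2=|z_j|^2-(e_i\cdot z_j)^2=\tau/2+o(1)$, and $\zeta_{ij}=\tau+o(1)$ by \eqref{test}. As $\zeta$ is bounded, $\|\zeta-\tau\|=o(1)$. The last term of \eqref{EH} is therefore $\av{(1-\xi)\zeta}+o(1)=\tau+o(1)$. Since $D \ge 0$, the lemma follows.
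\end{proof}

\begin{proof}[Proof of Theorem \ref{thmsharp}]
Let $s\le(1-\delta)s_*$. A configuration at infinity has $\tau=1$. If it had $D\ge0$, then \eqref{ND} and Lemmas \ref{lemupper} and \ref{lemlower} would give
$$0\le ND\le\frac{1+o(1)}{s_*}-\frac{1-o(1)}s<0.$$
So (i) follows from Proposition \ref{propconv}. If $s\ge(1+\delta)s_*$, then every stable configuration has $D>0$ by Lemma \ref{lemstable}. So (ii) follows from Proposition \ref{propdiv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmlimit}]
By Proposition \ref{propdiv} we may assume that the limit configuration $(z,\ve)$ is stable. Translate it as in Lemma \ref{lemlower}. The last three lemmas give
$$(\alpha-\tau)_+-o(1)\le sND\le\tau(\alpha-\tau)-s\mathcal E+o(1).$$
On $[0,1]$ we have $\tau(\alpha-\tau)\le(\alpha-\tau)_+$, with equality only at $\tau=\min(\alpha,1)$. So all the inequalities used are asymptotic equalities:
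\begin{equation} \label{equal}
\tau=\min(\alpha,1)+o(1),\quad s\av{\xi h}=\alpha\tau+o(1),\quad s\|h\|^2=\tau^2+o(1),\quad\mathcal E=o(n^{-1/2}).
\end{equation}

\emph{Step 1: distant points.} Let $O_R=\{i:|z_i|>R\}$. We claim that for some constant $R_0$,
\begin{equation} \label{outliers}
\sum_{i\in O_{R_0}}|z_i|^2=o(\sqrt n).
\end{equation}
For $R\ge4$, let $v_i$ be $z_i$ minus its nearest point in the ball $\{|z|\le R\}$. Then $\chi_{ij}=z_{ij}\cdot v_{ij}/u_{ij}$ lies in $[0,1]$, and it vanishes unless $i$ or $j$ is in $O_R$. Since $|z_j|\le1$ on $I$, we have $\chi_{ij}\ge\frac13$ for $i\in O_{2R}$ and $j\in I$. By \eqref{basic}, $\sum_{j\in I}Np_{ij}\ge n/2$ for each $i \notin I$. So the vanishing of \eqref{first} gives
$$\frac n6|O_{2R}|\le\sum_{i\neq j}Np_{ij}\chi_{ij}=\sum_{i\neq j}\frac{\chi_{ij}}{u_{ij}}\le\frac{8n}{R^2}|O_R|+\sum_{\substack{i\neq j \\ i,j\in O_{R/2}}}(1+|h_{ij}|)\le Cn\big(R^{-2}+n^{-1/4}\big)|O_{R/2}|.$$
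The last step uses $|O_{R/2}|\le Cn^{3/4}$, Cauchy-Schwarz and $\|h\|\le Cn^{-1/4}$. Hence there is $R_0\ge4$ such that $|O_{4R}|\le|O_R|/32$ for all $R\ge R_0$ and all large $n$. The sum in \eqref{outliers} is then at most $C|O_{R_0}|$. Finally, $h_{ij}\le-\frac12$ for $i\in O_{R_0}$ and $j\in I$, so $|O_{R_0}|\le Cn\mathcal E=o(\sqrt n)$.

\emph{Step 2: the size of the limit.} By \eqref{outliers}, $\sum_{i\notin I}|z_i|^2=o(n)$. So the center of mass of $z$ is $o(1)$, and $\sum_i|z_i|^2=(\tau/2+o(1))n$. If $\alpha<1$, then $\lim Y(t)$ is a translate of $z/\sqrt{1-\tau}$, and (i) follows from \eqref{sphere}. If $\alpha>1$, then $sND=\alpha-1+o(1)$. Since $Z=N$, \eqref{rate} gives $\lim S^2/t=(4(\alpha-1)+o(1))n/s$. For $i\in I$ we have $\lim|y_i|^2/S=(1+o(1))/n$, and (ii) follows.

\emph{Step 3: the cost of the limit.} Put $\phi(h)=h-\log(1+h)\ge0$. Every configuration satisfies
\begin{equation} \label{gain}
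\av a\,(\cC(0)-\cF)=\av{a\log(1+h)}=\av{\xi h}-\av{a\phi(h)}.
\end{equation}
Let $L=1+4R_0^2$ and $\phi_0(h)=\phi(\max(h,L^{-1}-1))$. Then $0\le\phi-\phi_0\le\log_+(u/L)$. This vanishes unless $i$ or $j$ is in $O_{R_0}$, in which case it is at most $5\max(|z_i|^2,|z_j|^2)$. The row sums of $a$ are at most $2n$, so \eqref{outliers} gives $\av{a(\phi-\phi_0)}=o(n^{-1/2})$.

Lemma \ref{lemnoise} gives $\av{\xi\phi_0}=o(n^{-1/2})$. Also $|\phi_0-h^2/2|\le C|h|^3/(1+|h|)$, whose average is at most $C\|h\|\sqrt{\mathcal E}=o(n^{-1/2})$. Hence $\av{a\phi}=\frac12\|h\|^2+o(n^{-1/2})$, and by \eqref{equal},
$$s_*(\cC(0)-\cF)=\tau-\frac{\tau^2}{2\alpha}+o(1)=\Phi(\alpha)+o(1).$$

\emph{Step 4: the infimum.} It remains to show that no $Y \neq 0$ does better. Consider the dilations $e^{r/2}Y$ for $-\infty<r\le0$. After our normalization they have $\ve=\av\beta$, where $\beta_{ij}=(1+e^r|y_{ij}|^2)^{-1}=\ve(1+h_{ij})$. So $\tau$ increases from $0$ with $r$, and by \eqref{euler},
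$$\frac{d\tau}{dr}=\av{\beta(1-\beta)}=\ve(\tau-\ve\|h\|^2),\qquad-\frac{d\cC}{dr}=\ve ND.$$
Fix $\tau_0>0$. On the part of the path where $\tau\le\tau_0$, a positive maximum of $\cC(0)-\cC$ can only occur at a point with $D\ge0$. By \eqref{gain} and Lemma \ref{lemupper}, it is at most $(\tau_0+o(1))/s_*$. On the rest of the path, $\cC$ decreases only where $D\ge0$. There Lemmas \ref{lemupper} and \ref{lemlower} give $-s_*\,d\cC/d\tau\le1-\tau/\alpha+o(1)$. Therefore
$$s_*(\cC(0)-\cC(Y))\le\tau_0+\int_0^1\Big(1-\frac\tau\alpha\Big)_+d\tau+o(1)=\tau_0+\Phi(\alpha)+o(1).$$
Since $\tau_0$ is arbitrary, this proves (iii).
\end{proof}

\subsection{Sparse similarities}
Pairs which are not edges of $\Gamma$ only repel. We look for a variation which, on average, stretches all edges equally and stretches the other pairs more.

\begin{proof}[Proof of Theorem \ref{thmsparse}]
Let $(z,\ve)$ have $D=0$. By Proposition \ref{propdiv} it suffices to find $v$ with $\cH(v)<0$. Scale so that $Z=1$, and hence $q=1/u$. Let $R$ be the sum of $q_{ij}^2$ over ordered non-edges. In each of the three cases $\Gamma$ is not complete, so $R>0$.

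For each $i$ we will choose a set $J_i$ of at most $m$ indices. Let $\Pi_i$ be a projection of rank $s-m$ which kills $z_{ij}$ for all $j\in J_i$. Let $R'$ be the sum of $q_{ij}^2$ over ordered edges $(i,j)$ with $j\notin J_i$. We will also choose $G$, with diagonal $G_0$ and off-diagonal entries in $[0,G_1]$, so that for some constants $\kappa$ and $\eta$,
$$G_{ij}T_{ij}=\kappa\ \textrm{ on edges},\qquad G_{ij}T_{ij}\le\kappa-\eta\ \textrm{ on non-edges}.$$
By \eqref{test} and $D=0$, the first sum in \eqref{second} has expectation
$$2\sum_{i\neq j}(p_{ij}-q_{ij})q_{ij}(\kappa-G_{ij}T_{ij})\le-2\eta R.$$
The second term has expectation at most $8(G_0+G_1)\sum_{i\neq j}q_{ij}^3|\Pi_iz_{ij}|^2$. Since $q_{ij}|z_{ij}|^2\le1$,
\begin{equation} \label{sparsekey}
\E\cH(v)\le-2\eta R+8(G_0+G_1)(R+R').
\end{equation}

\emph{Case (a).} Let $m=18k$, and let $J_i$ index the $m$ other points closest to $z_i$. We first show that $R'\le2R$. For $r\ge0$, let $V$ be the set of $j$ such that $z_j$ lies in some closed ball $B(z_i,r)$ containing at least $m+2$ points. An edge counted in $R'$ and of length at most $r$ has both ends in $V$. By the orientation, $V$ contains at most $2k|V|$ ordered edges. On the other hand, each point of $V$ is within $2r$ of more than $18k$ other points of $V$. So at least $16k|V|$ ordered non-edges have length at most $2r$. Thus for all $r$,
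$$\#\{(i,j)\textrm{ counted in }R':|z_{ij}|\le r\}\le\tfrac18\,\#\{(i,j)\textrm{ counted in }R:|z_{ij}|/2\le r\}.$$
Integrate against $-f'(r)\,dr$, where $f(r)=(\ve+r^2)^{-2}$. Since $f(r/2)\le16f(r)$, we get $R'\le2R$.

Now consider matrices $\Theta$ with $\Theta_{ij}\in[0,\frac1{2k}]$ on oriented edges $i\to j$, and $\Theta_{ij}=0$ otherwise. The entries of $\Theta\Theta^\top$ lie in $[0,\frac1{4k}]$. With $\kappa=(s-2m)/(2k)$, the numbers $\kappa/T_{ij}$ lie in $[\frac1{4k},\frac1{2k}]$. So the map $\Theta_{ij}\mapsto\kappa/T_{ij}-(\Theta\Theta^\top)_{ij}$ preserves this cube of matrices, and it has a fixed point by Brouwer's theorem.

For this $\Theta$, let $G$ be $(\mathrm{Id}+\Theta)(\mathrm{Id}+\Theta)^\top$ with its diagonal raised to $G_0=1+\frac1{4k}$. Then $G_{ij}T_{ij}=\kappa$ on edges and $G_{ij}\le\frac1{4k}$ on non-edges. We may take $G_1=\frac1{2k}$ and $\eta=(s-3m)/(4k)\ge43/2$. As $G_0+G_1\le7/4$, \eqref{sparsekey} gives $\E\cH(v)\le-43R+42R<0$.

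\emph{Case (b).} Let $m=\Delta$, and let $J_i$ be the set of neighbors of $i$ in $\Gamma$, so that $R'=0$. Put $\kappa=\eta=(s-2\Delta)/\Delta$. Let $G$ be $1$ on the diagonal, $\kappa/T_{ij}\le1/\Delta$ on edges, and $0$ elsewhere. It is diagonally dominant, hence positive semidefinite. The right side of \eqref{sparsekey} is $-2(s-6\Delta-4)R/\Delta<0$.

\emph{Case (c).} Let $m=1$ and $J_i=\{j_i\}$, where $j_i$ is the neighbor of $i$ in $\Gamma$ whose image is closest to $z_i$. For any other neighbor $j$ of $i$, the pair $(j_i,j)$ is a non-edge and $q_{j_ij}\ge q_{ij}/4$. The map $(i,j)\mapsto(j_i,j)$ is injective because there are no $4$-cycles. So $R'\le16R$.

Let $\Theta$ be the symmetric matrix equal to $(s-2)/(\sqrt\Delta\,T_{ij})$ on edges and $0$ elsewhere. Let $G$ be $(\mathrm{Id}+\Theta)^2$ with its diagonal raised to $2$. Then $G=2\Theta$ on edges and $G\le1/\Delta$ on non-edges. We may take $G_1=2$ and $\eta=(s-3)/\sqrt\Delta\ge297$. So $\E\cH(v)\le-594R+544R<0$.
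\end{proof}

\subsection{Sampled data in low dimensions}
Here constants depend only on $\mu$. We show that the infimum of $\cC$ is bounded, whereas blow-up forces a cost of at least $\frac16\log K-C$. Both steps use the following consequence of Cauchy-Schwarz: for any numbers $b_\ell\ge0$ and any $L \ge 1$,
\begin{equation} \label{CS}
\sum_{\ell\ge1}b_\ell\log_+(L/\ell)\le\Big(2L\sum_\ell b_\ell^2\Big)^{1/2}.
\end{equation}
Also, $P$ is the average of two distributions of entropy $\log(nK)$, so
\begin{equation} \label{entropy}
\log(nK)\le-\sum_{i\neq j}p_{ij}\log p_{ij}\le\log(2nK).
\end{equation}

\begin{lemma} \label{lemdata}
If $K_0$ is large, then with high probability $\sum p_{ij}^2\le C/(nK)$ and $\inf\cC\le C$. If $K\ge C\log n$, then also $\max p_{ij}\le C/(nK)$ with high probability.
\end{lemma}

\begin{proof}
Let $r_0=\delta(K/n)^{1/m}$, for a small constant $\delta$ chosen below. Let $L_i\ge0$ be the least integer with the following property. For all $\ell\ge L_i$, the number of other samples in $B(x_i,2^\ell r_0)$ is within a factor $2$ of its mean given $x_i$. By \eqref{ahlfors} and Chernoff's bound, this fails at level $\ell$ with probability at most $2\exp(-c2^{\ell m}K)$. So $\E L_i\le Ce^{-cK}$, and all the $L_i$ vanish with high probability if $K\ge C\log n$.

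We claim that in general, with high probability,
\begin{equation} \label{Li}
\frac1n\sum_iL_i\le\frac1K.
\end{equation}
Passing to subsequences, we may assume that $K\to\infty$ or that $K$ is constant. In the first case use Markov's inequality. In the second, the counts around $x_1$ and $x_2$ at finitely many levels are asymptotically independent, by Poisson approximation in disjoint balls. The $L_i$ have bounded moments, so $\operatorname{Cov}(L_1,L_2)\to0$, and \eqref{Li} follows from Chebyshev's inequality.

Suppose $L_i=0$, and put $\lambda_j=|x_i-x_j|^2/2r_0^2$. Summing over dyadic shells gives
$$c\delta^mK\le\sum_{j\,|\,j\neq i}e^{-\lambda_j}\le\sum_{j\,|\,j\neq i}(1+\lambda_j)e^{-\lambda_j}\le C\delta^mK,$$
with $c$ and $C$ independent of $\delta$. So bandwidth $r_0$ would give entropy at most $\log(C\delta^mK)$. We fix $\delta$ to make this less than $\log K$. Entropy increases with the bandwidth, so $\sigma_i\ge r_0$, and hence $\max_jp_{j|i}\le C/K$. With \eqref{Li} this gives
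\begin{equation} \label{flat}
\frac1n\sum_{i\neq j}p_{j|i}^2\le\frac CK.
\end{equation}
Both bounds on $P$ follow.

To bound $\inf\cC$ we place the points on a line. Shift the dyadic cubes of side at most $1$ by a uniform vector in $[0,1]^d$. Order the samples so that those in each cube are consecutive, and let $\pi(i)$ be the position of $x_i$.

Suppose $x_j$ is the $\rho_{ij}$th nearest neighbor of $x_i$. Let $r=2^\ell r_0$, where $\ell\ge L_i$ is least such that $x_j\in B(x_i,r)$. By the definition of $L_i$, we have $nr^m\le C(2^{mL_i}K+\rho_{ij})$. For $T\ge1$ with $Tr \le 1$, the two points share a cube of side at most $Tr$ with probability at least $1-C/T$. In that case $|\pi(i)-\pi(j)|\le Cn(Tr)^m$, and this bound is trivial if $Tr>1$. Averaging over the shift,
$$\E\log\Big(1+\frac{|\pi(i)-\pi(j)|}K\Big)\le C(1+L_i)+\log\frac{\rho_{ij}}K+\log_+\frac K{\rho_{ij}}.$$
Multiply by $p_{j|i}/n$ and sum. The first term is bounded, by \eqref{Li}. The second is nonpositive, since $p_{j|i}\le1/\rho_{ij}$ and $p_{\cdot|i}$ has entropy $\log K$. The third is bounded, by \eqref{CS} and \eqref{flat}.

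So for some shift, the points $y_i=\pi(i)/K \in \R$ satisfy $\sum p_{ij}\log(1+|y_{ij}|^2)\le C$. They also satisfy $Z\le n\sum_{\ell\neq0}(1+\ell^2/K^2)^{-1}\le4nK$. By \eqref{entropy}, $\cC(Y)\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmdata}]
Consider a configuration at infinity with $D\ge0$, scaled so that $q_{ij}=|z_{ij}|^{-2}$. If $s=1$ we regard it as planar, so we may take $s\in\{2,3\}$. List the ordered pairs so that $q_{(1)}\ge q_{(2)}\ge\cdots$, and let $p_{(\ell)}$ be the corresponding values of $P$. Define $\lambda$ by $\sum q_{ij}^2=n\lambda^2$. We claim that
\begin{equation} \label{weak}
q_{(\ell)}\le C\lambda(n/\ell)^{2/s}.
\end{equation}
Write $q_{(\ell)}=\lambda/T^2$. We must show that $\ell\le CnT^s$. If $T\le1$, then $\ell\le nT^4\le nT^s$ by the definition of $\lambda$. If $T\ge1$, tile $\R^s$ by cubes $Q$ of diameter $\lambda^{-1/2}$, containing $n_Q$ points each. At most $n$ ordered pairs have $q_{ij}\ge\lambda$, so $\sum n_Q^2\le2n$. Each cube is within distance $T\lambda^{-1/2}$ of at most $CT^s$ cubes. Using $2n_Qn_{Q'}\le n_Q^2+n_{Q'}^2$, we get $\ell\le CT^s\sum n_Q^2$, as required.

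Since $D\ge0$, Cauchy-Schwarz gives $\sum q_{ij}^2\le\sum p_{ij}^2$. So $\lambda\le C/(n\sqrt K)$ by Lemma \ref{lemdata}. The same lemma and \eqref{CS} with $L=nK$ give $\sum p_{(\ell)}\log(\ell/n)\ge\log K-C$. By \eqref{weak} and \eqref{entropy},
$$\cF\ge-\log(nK)+\log(n\sqrt K)+\frac2s\log K-C\ge\frac16\log K-C.$$
If $K_0$ is large, this exceeds $\frac17\log K$, which in turn exceeds $\inf\cC$. Now (i) follows from Proposition \ref{propconv}.

For (ii) we have $s=2$. Cauchy-Schwarz for $\ell\le n$ and \eqref{weak} for $\ell>n$ give $\sum_{\ell\le nL}q_{(\ell)}\le Cn\lambda\log L$ for all $L\ge2$. Taking $L=n$ gives $1\le Cn\lambda\log n$. Taking $L=K$ and using $\max p_{ij}\le C/(nK)$ gives
$$n\lambda^2\le\sum_{i\neq j}p_{ij}q_{ij}\le\frac C{nK}\sum_{\ell\le nK}q_{(\ell)}+q_{(nK)}\le\frac{C\lambda\log K}K.$$
Hence $K/\log K\le C\log n$, which is false if $C_0$ is large. So no configuration at infinity has $D\ge0$, and Proposition \ref{propconv} completes the proof.
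\end{proof}

\section{An example} \label{sectionexample}

\begin{example} \label{excliques}
This example shows that cases (a) and (b) of Theorem \ref{thmsparse} are optimal up to a constant factor, for arbitrarily large $n$. Let $s\le k-2$, and divide the indices into groups of size $k$. Spread mass $1-\eta$ evenly over the pairs within groups. Put the remaining mass $\eta$ on disjoint edges joining consecutive groups. Then $\Gamma$ is connected and has maximum degree $k$.

If we collapse each group to a point and place these points far apart, we see that $\inf\cC\to0$ as $\eta\to0$. Suppose that there were also configurations at infinity with $\cF\to0$. Pinsker's inequality would give $q-p\to0$, so the ratios of distances within a group would tend to $1$. A rescaled limit would consist of $k\ge s+2$ distinct equidistant points in $\R^s$, which is impossible. By Proposition \ref{propconv}, for small $\eta$ a minimizer exists, and every solution starting near it converges.
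\end{example}

\section{Further questions} \label{sectionquestions}

Our results leave the following questions open.

\begin{enumerate}
\item[(i)] For a random $k$-regular graph with $k$ large and fixed, Theorem \ref{thmsharp} suggests that local minima disappear near $s=\frac12\sqrt k$. Is this so? For $k=90$ this value is less than $5$.
\item[(ii)] How wide is the critical window around $s_*$? Inside it, can convergence and blow-up both occur for open sets of initial data?
\item[(iii)] At fixed perplexity, Theorem \ref{thmdata} says nothing about solutions whose cost stays above $\frac17\log K$. Can these blow up?
\item[(iv)] Does Theorem \ref{thmsparse} have an analogue for the untruncated similarities \eqref{perp}?
\end{enumerate}

\end{document}
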